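\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.9cm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumitem,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The High-Probability Sample Complexity of\\ Large-Scale Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of lil-UCB, KL-LUCB and lil-KLUCB bound the $(1-\delta)$-quantile of the number of samples, whereas the known sharp theory of best-arm identification concerns its expectation. We develop a sharp theory for the quantile when the number of arms $n$ is large. Its leading term is $S\log(1/\delta)$, where $S$ sums the inverse KL-divergences to the best arm, and not the inverse Chernoff-informations. One algorithm attains this term for all bounded rewards, with $n\to\infty$ and $\delta\to0$ at arbitrary rates. As $\delta\to 0$, the next term in the coefficient of $\log(1/\delta)$ has order $n^{2/3}$, and we determine its constant with a matching local minimax bound for Bernoulli rewards. Every algorithm that is asymptotically optimal in expectation pays at least order $n^{3/4}$ instead. An algorithm tuned to a single instance pays order $\sqrt n\log n$, again with a sharp constant. Hence, in contrast to the expectation, no algorithm minimizes the quantile on all instances.
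\end{abstract}

\section{High-Probability Guarantees for Large-Scale Bandits}

This paper asks how many ratings a crowdsourcing contest must be prepared to collect if, with probability $1-\delta$, it is to finish with a certified winner. Mankoff, Nowak and T\'anczos \cite{source} considered this question for the New Yorker Caption Contest, which has thousands of arms and bounded rewards. Up to logarithmic refinements and a constant factor, their lil-KLUCB algorithm stops with high probability after
\[
\sum_{i\geq2}\frac{\log(1/\delta)}{D^*(\mu_i,\mu_1)}
\]
samples. Here $\mu_1$ is the largest mean and $D^*$ is the Chernoff-information between Bernoulli distributions. Existing theory leaves two questions open.
\begin{enumerate}[leftmargin=*]
\item[(i)] High-probability bounds \cite{lilucb,kllucb,source,simulator} are matched by lower bounds only up to constant or logarithmic factors. Which information quantity actually governs them?
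\item[(ii)] The \emph{expected} sample size has an exact asymptotic constant $T^*(\mu)$, and a single algorithm attains it on every instance \cite{gk}. Is the same true with high probability, and are the optimal algorithms the same?
\end{enumerate}

We answer both questions for large-scale problems. Let $D(p,x)$ be the KL-divergence between $\Ber(p)$ and $\Ber(x)$, and put
\begin{equation}\label{eq:SR}
d_i=D(\mu_i,\mu_1),\qquad \sigma^2=\mu_1(1-\mu_1),\qquad S=\sum_{i\geq2}\frac1{d_i},\qquad R=\sum_{i\geq2}\frac{\mu_1-\mu_i}{\sqrt2\,\sigma d_i^2}\ .
\end{equation}
We give an algorithm, called \textbf{bal-KLUCB}, whose $(1-\delta)$-quantile is asymptotically
\[
\left(S+(3+o(1))R^{2/3}\right)\log(1/\delta)\ ,
\]
and we show that neither term can be improved, even on a vanishingly small neighborhood of the instance. The answer to both parts of (ii) is no.

The following heuristic explains the formula. An event of probability $\delta$ can distort the data by $\log(1/\delta)$ nats \emph{in total}. The Chernoff sum is too large because it lets every arm spend this whole budget. With many arms, the most damaging use of the budget is to depress the best arm, since this slows down every comparison at once. If the best arm receives $y\log(1/\delta)$ samples, its empirical mean can be lowered by $\sigma\sqrt{2/y}$, which raises $S$ by $2R/\sqrt y$. The sum $y+2R/\sqrt y$ is smallest at $y=R^{2/3}$. Thus the best arm should get of order $n^{2/3}$ times as many samples as a typical competitor. Optimality in expectation forces the classical ratio $\sqrt n$ instead.

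For a sense of scale, take $n=5000$, $\mu_1=0.8$ and all other means equal to $0.2$. The Chernoff sum is then about $22{,}400$, while $S\approx6{,}010$ and $S+3R^{2/3}\approx7{,}180$.

Section~\ref{sec:main} gives the algorithm and the results, and relates them to earlier work. Section~\ref{sec:tools} collects the confidence bounds and KL inequalities we need. Section~\ref{sec:upper} analyzes bal-KLUCB, and Section~\ref{sec:lower} proves the lower bounds. Algorithms tuned to one instance are treated in the Appendix.

\section{Problem Statement and Main Results}\label{sec:main}

There are $n\geq2$ arms. Rewards are independent, lie in $[0,1]$, and are identically distributed within each arm, with means $\mu_1>\mu_2\geq\dots\geq\mu_n$. An algorithm $A$ receives $\delta\in(0,1/4]$, samples arms adaptively, and returns an arm after $\tau$ samples. It is \emph{$\delta$-correct} if on every instance the probability of returning a wrong arm is at most $\delta$. Write $L=\log(1/\delta)$ and
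\[
Q_\delta(\mu)=\min\{t:\ \P(\tau>t)\leq\delta\},\qquad \cT_A(\mu)=\limsup_{\delta\to0}\frac{Q_\delta(\mu)}{L},\qquad \cE_A(\mu)=\cT_A(\mu)-S(\mu)\ .
\]
We call $\cE_A$ the \emph{excess} of $A$. Besides \eqref{eq:SR} we use
\[
W=\sum_{i\geq2}d_i^{-2},\qquad m=\sum_{i\geq2}(d_2/d_i)^{3/2}\ .
\]
The quantity $m\leq n-1$ is the effective number of competitors.

\paragraph{Conventions.} We fix $a\in(0,1/2)$ and state sample complexity bounds for $\mu_1\in[a,1-a]$. The other means may be as small as $0$. The algorithm does not know $a$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $a$. A term $o(1)$ tends to zero as $m\to\infty$, uniformly over such instances. We call an instance \emph{separated} if also $\mu_1-\mu_2\geq a$. On separated instances $S$, $R$, $W$ and $m$ are all of order $n$.

\paragraph{The algorithm.} Define
\[
f(z)=z+\log(1+z)+4,\qquad \ell(t)=f\big(2\log(2\log_2(2t))\big),\qquad \beta=2f\big(f(L)/2\big)\ .
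\]
Then $\ell(t)$ grows like $\log\log t$, and $L\leq\beta\leq L+C\sqrt L$. Let $T_i$ and $\hat\mu_i$ be the current number of samples and empirical mean of arm $i$. The normalized counts and upper confidence bounds are
\[
N_i=\frac{T_i}{\beta+\ell(T_i)},\qquad \tilde N_i=\frac{T_i}{\beta+\ell(T_i)+f(\log n)},\qquad U_i=\max\{x\in[\hat\mu_i,1]:\ N_iD(\hat\mu_i,x)\leq1\}\ .
\]
The evidence that arm $b$ is better than arm $j$ is
\[
Z_{bj}=\min_{0\leq x\leq x'\leq1}\Big\{\big(T_bD(\hat\mu_b,x)-\ell(T_b)-f(\log n)\big)_++\big(T_jD(\hat\mu_j,x')-\ell(T_j)\big)_+\Big\}\ .
\]
Finally, let
\[
\omega(p,x)=\frac{|x-p|}{\sqrt{2x(1-x)D(p,x)}},\qquad F_b=\max\bigg\{\sqrt n,\ \Big(\sum_{j\neq b}\min\{\omega(\hat\mu_j,U_b),n\}\,N_j^{3/2}\Big)^{2/3}\bigg\}\ ,
\]
with $\omega(x,x)=1$ for $0<x<1$ and $\omega(p,1)=\infty$. Setting $\omega_j=\omega(\mu_j,\mu_1)$, we have $R=\sum_{j\geq2}\omega_jd_j^{-3/2}$. So $F_b$ is a running estimate of $R^{2/3}$.

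\begin{center}
\fbox{\parbox{5.4in}{\underline{\textbf{bal-KLUCB}}
\begin{enumerate}
\item \textbf{Initialize} with one sample of each arm.
\item \textbf{Repeat}, with the \emph{leader} $b\in\arg\max_iU_i$:
\begin{itemize}
\item if $Z_{bj}>\beta$ for all $j\neq b$, stop and \textbf{output} $b$;
\item otherwise, if $\tilde N_b<F_b$, sample $b$;
\item otherwise, sample any $j\neq b$ with $Z_{bj}\leq\beta$ (a \emph{challenger step}).
\end{itemize}
\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:upper}
bal-KLUCB is $\delta$-correct for all rewards in $[0,1]$, and it satisfies the following.
\begin{itemize}
\item[(i)] For every $n$ and $\delta$, with $\Lambda_i=\log\log(16+L/d_i)$,
\[
Q_\delta(\mu)\ \leq\ SL+C\sum_{i\geq2}\frac{\sqrt{L\Lambda_i}+\Lambda_i}{d_i}+CR^{2/3}\,(L+\log n+\Lambda_2)\ .
\]
\item[(ii)] Its excess is at most $(3+o(1))R^{2/3}$.
\end{itemize}
\end{theorem}

The remaining theorems concern Bernoulli rewards, and algorithms that are $\delta$-correct on Bernoulli instances for every $\delta$. Let $\mu^h$ denote the instance $\mu$ with $\mu_1$ replaced by $\mu_1+h$. Unless an argument is shown, $S$, $R$ and $W$ are evaluated at $\mu$.

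\begin{theorem}\label{thm:lower}
Every algorithm $A$ satisfies the following.
\begin{itemize}
\item[(i)] $Q_\delta(\mu)\geq S\,\big((1-2\delta)L-\log2\big)$.
\item[(ii)] $\displaystyle\sup_{0\leq h\leq2R^{-1/3}}\cE_A(\mu^h)\geq(3-o(1))R^{2/3}$.
\item[(iii)] Let $\epsilon>0$ and let $m$ be large enough in terms of $\epsilon$ and $a$. If $\cE_A(\mu^h)\leq(3+\epsilon)R^{2/3}$ for all $|h|\leq2R^{-1/3}$, then $\cE_A(\mu)\geq(3-C\sqrt\epsilon)R^{2/3}$.
\end{itemize}
\end{theorem}

Parts (i) of the two theorems show that on separated instances the optimal quantile is $(1+o(1))S\log(1/\delta)$ whenever $n\to\infty$ and $\delta\to0$, at any relative rate. Parts (ii) identify the next term. Part (iii) says that a gain over bal-KLUCB at one instance must be paid for at a nearby one.

Next, recall from \cite{gk} that the optimal value of $\lim_{\delta\to0}\E\tau/L$ is
\[
T^*(\mu)=\min\Big\{\sum_iy_i:\ y\geq0,\ \ y_1D(\mu_1,x)+y_jD(\mu_j,x)\geq1\ \text{ for all }j\geq2,\ x\in(0,1)\Big\}\ .
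\]

\begin{theorem}\label{thm:expect}
We have $S\leq T^*(\mu)\leq S+C\sqrt W$. Suppose that $\limsup_{\delta\to0}\E_{\mu^h}\tau/L\leq T^*(\mu^h)$ for all $h\in(\mu_2-\mu_1,0)$. Then
\[
\cE_A(\mu)\ \geq\ cRW^{-1/4}\ \geq\ c\,m^{1/12}R^{2/3}\ .
\]
\end{theorem}

Thus an algorithm that is optimal in expectation, such as Track-and-Stop \cite{gk}, has a larger quantile than bal-KLUCB as $\delta\to0$ on \emph{every} instance with $m$ large. The last result gives the instance-wise optimum. Here the algorithm may be designed for $\mu$, though it must stay $\delta$-correct everywhere.

\begin{theorem}\label{thm:tuned}
On separated instances,
\[
\inf_A\cE_A(\mu)=(1+o(1))\,\frac{R}{\sqrt S}\,\log n\ .
\]
Consequently, for all sufficiently large $n$, no algorithm attains $\inf_A\cT_A(\mu)$ on all instances.
\end{theorem}

\begin{remark}
We do not determine the optimal quantile for a fixed small number of arms. The second-order statements let $\delta\to0$ first. Our bounds also exclude $\mu_1=1$, where $S=0$.
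\end{remark}

\subsection{Comparison with previous work}

The closest results are the high-probability bounds of \cite{source,kllucb,lilucb,simulator}. Theorem~\ref{thm:upper}(i) keeps the two features that lil-KLUCB was designed for: the terms of the sub-optimal arms carry no $\log n$, and their logarithmic dependence on the gaps is iterated. It replaces an unspecified multiple of $1/D^*(\mu_i,\mu_1)$ by exactly $1/d_i$. One always has $D^*(\mu_i,\mu_1)\leq d_i$, and the ratio tends to $1/4$ as the gap shrinks. So the Chernoff sum is not the optimal leading term, even with constant one.

The results also apply to profiles with vanishing gaps, like those studied in \cite{source}. For $\mu_i=\mu_1(1-((i-1)/n)^\alpha)$ with $\mu_1<1$ fixed, parts (i) match to first order when $\alpha<1/2$, and $m\to\infty$ when $\alpha\leq1/3$. Table~\ref{tab:orders} summarizes the separated case.

\begin{table}[h]
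\caption{The coefficient of $\log(1/\delta)$, minus $S$, on separated instances.}\label{tab:orders}
\centering
\begin{tabular}{lll}
\toprule
Criterion & Algorithms & Order\\
\midrule
Expectation & best possible & $O(\sqrt n)$\\
$(1-\delta)$-quantile & tuned to the instance & $\sqrt n\log n$ (sharp constant)\\
$(1-\delta)$-quantile & locally minimax, e.g.\ bal-KLUCB & $n^{2/3}$ (sharp constant)\\
$(1-\delta)$-quantile & optimal in expectation & at least $n^{3/4}$\\
\bottomrule
\end{tabular}
\end{table}

Sharp constants are known for the expectation \cite{gk}, and on events whose probability is fixed before $\delta\to0$ \cite{barrier}. The recent proofs of the gap-entropy conjecture \cite{akl,yzz} determine the expected cost for Gaussian arms up to constant factors. Exponential tail bounds for $\tau$, without sharp constants, are obtained in \cite{brake}. Uniformly optimal algorithms are known not to exist in several fixed-budget problems \cite{cl,degenne}. Theorem~\ref{thm:tuned} shows that this also happens at fixed confidence, under the usual high-probability criterion.

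Several ingredients come from earlier work. The sampling rule is a top-two rule with a UCB leader, as in \cite{ttucb}. The statistic $Z_{bj}$ is the likelihood ratio of \cite{gk}, with the $\log n$ charged only to the leader as in \cite{simulator,source}. The treatment of each arm's deviations as an independent sub-exponential variable is from \cite{lilucb,source}. What is new in the algorithm is the balance condition. In the Gaussian case lil-UCB compares the leader's count with the $\ell_1$-norm of the other counts, and the allocation that is optimal in expectation uses their $\ell_2$-norm \cite{gj,gk}. The quantile calls for the $\ell_{3/2}$-norm. Changes of measure that vary over time, which we use for Theorem~\ref{thm:tuned}, appear in \cite{simulator,kth}.

\section{Anytime Bounds and the Signed Root of the KL-Divergence}\label{sec:tools}

We need an iterated-logarithm bound with leading constant one. It follows from the peeling argument of \cite{klucb}. Let $\hat\mu_{i,t}$ be the mean of the first $t$ rewards of arm $i$, and set
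\[
\xi_i=\inf\{z\geq0:\ tD(\hat\mu_{i,t},\mu_i)\leq f(z)+\ell(t)\ \text{ for all }t\in\N\}\ .
\]
Note that $f$ is increasing, concave and subadditive, and that
\begin{equation}\label{eq:f}
2e\,(f(z)+1)\,e^{-f(z)}\leq e^{-z}\ .
\end{equation}

\begin{lemma}\label{lem:anytime}
The variables $\xi_i$ are independent, and $\P(\xi_i>z)\leq e^{-z}$ for $z\geq0$.
\end{lemma}

\begin{proof}
The maximal form of the Chernoff--Hoeffding bound gives $\P(\exists t\geq s:\ D(\hat\mu_{i,t},\mu_i)>v)\leq2e^{-sv}$. For $w\geq1$, cover $[2^{k-1},2^k)$ by $\lceil w\rceil$ intervals of the form $[s,(1+1/w)s]$. On such an interval, $tD(\hat\mu_{i,t},\mu_i)>w$ implies $D(\hat\mu_{i,t},\mu_i)>(w-1)/s$. Hence the level $w$ is exceeded in the $k$-th dyadic block with probability at most $2e(w+1)e^{-w}$.

Take $w=f(z+2\log(2k))$, which is at most $f(z)+\ell(t)$ throughout the block. By \eqref{eq:f} the probability is at most $e^{-z}/(4k^2)$. Now sum over $k\geq1$.
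\end{proof}

\begin{proposition}\label{prop:correct}
bal-KLUCB is $\delta$-correct.
\end{proposition}

\begin{proof}
The variable $\xi'=\max_{b\geq2}(\xi_b-\log n)_+$ is independent of $\xi_1$ and satisfies $\P(\xi'>z)\leq e^{-z}$. So $\xi_1+\xi'\leq f(L)$ except with probability $(1+f(L))e^{-f(L)}\leq\delta$. On this event, choosing $x=\mu_b$ and $x'=\mu_1$ shows that $Z_{b1}\leq f(\xi')+f(\xi_1)\leq\beta$, for all $b\geq2$ and at all times. Hence no $b\geq2$ is returned.
\end{proof}

Let $r(p,x)=\operatorname{sgn}(x-p)\sqrt{D(p,x)}$, which is increasing in $x$, and let $J=[a/2,1-a/2]$. We repeatedly use the standard bounds
\begin{equation}\label{eq:pinsker}
2(x-p)^2\leq D(p,x)\leq\frac{(x-p)^2}{x(1-x)}\ .
\end{equation}

\begin{lemma}\label{lem:root}
The function $\omega$ is continuous on $[0,1]\times(0,1)$ and at least $2^{-1/2}$. It is at most $C$ on $[0,1]\times J$, and
\begin{equation}\label{eq:dr}
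\partial_xr(p,x)=\omega(p,x)/\sqrt{2x(1-x)}\ .
\end{equation}
For $p,q\in[0,1]$, $x_0\in J$ and $0\leq x\leq x'\leq1$,
\begin{align}
|r(p,x_0)-r(q,x_0)|&\leq C\sqrt{D(p,q)}\ ,\label{eq:lip}\\
r(q,x_0)&\leq\sqrt{D(p,x')}+C\sqrt{D(p,q)}+C(x_0-x)_+\ .\label{eq:tri}
\end{align}
\end{lemma}

\begin{proof}
The claims about $\omega$ follow from Taylor's formula, \eqref{eq:pinsker}, and $\partial_xD(p,x)=(x-p)/(x(1-x))$.

Write $p=\sin^2\theta$ and $q=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$. Then
\[
|\partial_\theta r(p,x_0)|=\sqrt{p(1-p)}\ \Big|\log\frac{p(1-x_0)}{x_0(1-p)}\Big|\Big/\sqrt{D(p,x_0)}\ \leq\ C\ .
\]
The KL-divergence dominates the squared Hellinger distance, so $D(p,q)\geq2-2\cos(\theta-\theta')\geq c(\theta-\theta')^2$. This gives \eqref{eq:lip}.

Next, $r(p,x_0)\leq r(p,x)_++C(x_0-x)_+$. This holds by monotonicity if $x\geq x_0$, by \eqref{eq:dr} if $a/4\leq x<x_0$, and by the boundedness of $r(p,x_0)$ if $x<a/4$. Since $r(p,x)_+\leq\sqrt{D(p,x')}$, we obtain \eqref{eq:tri}.
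\end{proof}

We record some consequences. First, $R$ is of order $\sum_jd_j^{-3/2}=md_2^{-3/2}$, and $d_j\leq C$. Hence
\begin{equation}\label{eq:orders}
R\geq cn,\qquad d_2R^{2/3}\geq cm^{2/3},\qquad 1/d_2\leq\sqrt W\leq Cm^{-1/6}R^{2/3}\ .
\end{equation}
Second, \eqref{eq:dr} gives $\partial S/\partial\mu_1=-\sqrt2R/\sigma$. If $|h|\leq2R^{-1/3}$, then $h=o(\sqrt{d_2})$, so replacing $\mu$ by $\mu^h$ changes $\sigma$ and every $d_j$ and $\omega_j$ by a factor $1+o(1)$. Therefore
\begin{equation}\label{eq:shift}
S(\mu^h)=S-(1+o(1))\frac{\sqrt2R}{\sigma}\,h\qquad\text{for }|h|\leq2R^{-1/3}\ .
\end{equation}

\section{Analysis of bal-KLUCB}\label{sec:upper}

Correctness was shown in Proposition~\ref{prop:correct}. For the sample complexity we work on the event $\Omega$ on which $\xi_1\leq f(L)$ and
\begin{equation}\label{eq:omega}
\sum_{j\geq2}\frac{\xi_j}{d_j}\leq C\Big(S+\frac L{d_2}\Big),\qquad \sum_{j\geq2}\frac{\sqrt{\xi_j}}{d_j}\leq S+C\sqrt{WL},\qquad \sum_{j\geq2}\Big(\frac{\xi_j}{d_j}\Big)^{3/2}\leq CRL^{3/2}\ .
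\end{equation}
By Lemma~\ref{lem:anytime}, each of these four conditions fails with probability at most $\delta/8$ for suitable $C$. The first two inequalities in \eqref{eq:omega} are the usual bounds for sums of independent sub-exponential and sub-Gaussian variables. For the third, Minkowski's inequality bounds the $p$-norm of the sum by $CRp^{3/2}$, and we apply Markov's inequality with $p=\log(8/\delta)$.

Put
\[
e_i=\frac{f(\xi_i)+\ell(T_i)}{\beta+\ell(T_i)}\ ,\qquad\text{so that}\qquad N_iD(\hat\mu_i,\mu_i)\leq e_i\ \text{ at all times.}
\]
On $\Omega$ we have $e_1\leq1$. Hence the leader always satisfies $U_b\geq U_1\geq\mu_1$. Also, $N_i$ increases with $T_i$, because $t\ell'(t)\leq4/\log2<\beta$.

\begin{lemma}\label{lem:pull}
On $\Omega$, let $j\geq2$. Whenever $j$ is the leader,
\begin{equation}\label{eq:lead}
\sqrt{d_jN_j}\leq1+C\sqrt{e_j}\ .
\end{equation}
Whenever $j$ is about to be sampled in a challenger step with leader $b$,
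\begin{equation}\label{eq:chal}
\sqrt{d_jN_j}\leq1+C\sqrt{e_j}+C\sqrt{N_j/\tilde N_b}\qquad\text{and}\qquad N_j\leq2^{1/3}\tilde N_b\ .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:tri} with $p=\hat\mu_j$, $q=\mu_j$ and $x_0=\mu_1$. For \eqref{eq:lead}, take $x=x'=U_j\geq\mu_1$.

For \eqref{eq:chal}, the condition $Z_{bj}\leq\beta$ provides $x\leq x'$ with $\tilde N_bD(\hat\mu_b,x)\leq1$ and $N_jD(\hat\mu_j,x')\leq1$. By \eqref{eq:pinsker},
\[
\mu_1-x\leq(U_b-\hat\mu_b)+|\hat\mu_b-x|\leq(2/\tilde N_b)^{1/2}\ ,
\]
which gives the first inequality. The second follows from $\tilde N_b\geq F_b$ and $\omega\geq2^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
\textbf{Crude bounds.} By Lemma~\ref{lem:pull}, after initialization an arm $j\geq2$ is sampled only if $T_j\leq C(L+\xi_j+\ell(T_j))/d_j$. Consequently, at all times,
\begin{equation}\label{eq:crude}
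f(\xi_j)+\ell(T_j)\leq C(\Lambda_j+\xi_j),\qquad N_j\leq\frac{C(1+\xi_j/L)}{d_j},\qquad \sum_{j\geq2}N_j^{3/2}\leq CR\ ,
\end{equation}
where the last bound uses \eqref{eq:omega}.

\medskip\noindent\textbf{The best arm.} By \eqref{eq:pinsker}, $U_1\leq\mu_1+(2/N_1)^{1/2}$. So $U_1\in J$ once $\tilde N_1\geq8/a^2$, and then $F_1\leq CR^{2/3}$ by \eqref{eq:crude}. If arm 1 is sampled as a challenger of some $b\geq2$, then $N_1\leq2^{1/3}N_b\leq CR^{2/3}$. Thus arm 1 is sampled only while $\tilde N_1\leq CR^{2/3}$. Solving for $T_1$, and using $R\leq Cnd_2^{-3/2}$, gives
\[
T_1\leq CR^{2/3}(L+\log n+\Lambda_2)\ .
\]
In particular the algorithm stops.

\medskip\noindent\textbf{The other arms.} Arms that are sampled only once contribute at most $n\leq CS$ samples. For every other $j\geq2$, evaluate all quantities just before its last sample. Let $B$ be the set of those $j$ for which this sample is a challenger step and $N_j\geq1/d_j$. Put $w_j=(d_j\tilde N_b)^{-1/2}$ for $j\in B$, where $b$ is the leader at that step, and $w_j=0$ otherwise.

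For $j\in B$, Lemma~\ref{lem:pull} gives $w_j\leq C$ and $(N_j/\tilde N_b)^{1/2}\leq C(1+\sqrt{e_j})w_j$. Hence, in all cases,
\begin{equation}\label{eq:Nj}
d_jN_j\leq1+C\big(\sqrt{e_j}+e_j+w_j\big)\ .
\end{equation}

Order $B$ by the time of the last sample, and let $\kappa=1+f(\log n)/\beta$, so that $N_b\leq\kappa\tilde N_b$. At the last sample of $j\in B$,
\[
\sum_{k\preceq j}d_k^{-3/2}\ \leq\ N_b^{3/2}+\sum_{k\neq b}N_k^{3/2}\ \leq\ C(\kappa\tilde N_b)^{3/2}\ .
\]
Comparing a sum with an integral,
\[
\sum_{j\in B}\frac{w_j}{d_j}\ \leq\ C\sqrt\kappa\sum_{j\in B}\frac{d_j^{-3/2}}{\big(\sum_{k\preceq j}d_k^{-3/2}\big)^{1/3}}\ \leq\ C\sqrt\kappa\,R^{2/3}\ .
\]
Now multiply \eqref{eq:Nj} by $(\beta+\ell(T_j))/d_j$ and use \eqref{eq:crude}. The total number of samples of sub-optimal arms is at most
\[
S\beta+C\sum_{j\geq2}\frac{\sqrt{L(\Lambda_j+\xi_j)}+\Lambda_j+\xi_j}{d_j}+CR^{2/3}(L+\log n)\ .
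\]
The claim follows from $\beta\leq L+C\sqrt L$, \eqref{eq:omega} and \eqref{eq:orders}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Fix an instance with $m$ large and let $\delta\to0$. Add to $\Omega$ the condition $\sum_j\xi_j\leq2L$, which fails with probability at most $\delta/8$ for small $\delta$.

By part (i), $\tau/L$ stays bounded on $\Omega$. So the ratios between $N_i$, $\tilde N_i$ and $T_i/L$ tend to one, uniformly over the run, and a single sample changes these quantities by a vanishing amount. We absorb all terms that vanish with $\delta$ into the $o(1)$ terms. Let $\bar e_j$ be the largest value of $e_j$ during the run. For small $\delta$ we have $\sum_j\bar e_j\leq3$, and $N_j\leq C/d_j$ for $j\geq2$.

Call $j\geq2$ \emph{typical} if $\bar e_j\leq m^{-1/2}$. At most $3\sqrt m$ arms are not typical. They contribute $o(R)$ to $R$, and also $o(R)$ to $\sum_{j\geq2}N_j^{3/2}$.

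\medskip\noindent\textbf{Step 1: in a challenger step the leader is arm 1.} Consider any time at which the leader has $N_b\geq\sqrt n$. Then $\mu_1\leq U_b\leq\mu_1+CN_b^{-1/2}$, so $U_b\in J$. For $j\notin\{1,b\}$, the inequality $U_j\leq U_b<1$ gives $r(\hat\mu_j,U_b)\geq N_j^{-1/2}$. By \eqref{eq:dr} and \eqref{eq:lip},
\begin{equation}\label{eq:front}
\big(1-C\sqrt{\bar e_j}\big)N_j^{-1/2}\leq\sqrt{d_j}+CN_b^{-1/2}\ .
\end{equation}
In a challenger step we have $N_b\geq\sqrt n$ and $\sum_{j\neq b}(N_j/N_b)^{3/2}\leq\sqrt2$. Therefore
\[
C\ \geq\sum_{\text{typical }j\neq b}\big(1+\sqrt{d_jN_b}\big)^{-3}\ \geq\ \frac{m-3\sqrt m-1}{\big(1+\sqrt{d_2N_b}\big)^3}\ ,
\]
so $d_2N_b\geq cm^{2/3}$. Since $N_j\leq C/d_2$ for all $j\geq2$, this forces $b=1$.

\medskip\noindent\textbf{Step 2: the leader has enough samples.} Suppose that arm 1 is the leader, $N_1\geq\sqrt n$ and $d_2N_1\geq cm^{2/3}$. For typical $j$, \eqref{eq:front} gives $N_j\geq(1-o(1))/d_j$. Then $\hat\mu_j=\mu_j+o(1)$ by \eqref{eq:pinsker}. Also $U_1=\mu_1+o(1)$, so by uniform continuity
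\begin{equation}\label{eq:weights}
\omega(\hat\mu_j,U_1)=(1+o(1))\,\omega_j\qquad\text{for typical }j\ .
\end{equation}
All weights are at most $C$, so the cap at $n$ is inactive. Hence $F_1^{3/2}\geq(1-o(1))R$. In every challenger step, therefore,
\begin{equation}\label{eq:N1}
N_1\geq(1-o(1))R^{2/3}\ .
\end{equation}

\medskip\noindent\textbf{Step 3: the sub-optimal arms.} Suppose $j$ is about to be sampled as a challenger. Since $Z_{1j}\leq\beta$, there are $x\leq x'$ with $N_1D(\hat\mu_1,x)+N_jD(\hat\mu_j,x')\leq1$, up to a term that vanishes with $\delta$. Apply \eqref{eq:tri} with $x_0=\hat\mu_1$, then \eqref{eq:pinsker} and the Cauchy--Schwarz inequality. This gives
\[
\sqrt{N_j}\ r(\mu_j,\hat\mu_1)\leq\big(1+CN_j/N_1\big)^{1/2}+C\sqrt{\bar e_j}\ .
\]
From $N_1D(\hat\mu_1,\mu_1)\leq1$ we get $|\hat\mu_1-\mu_1|\leq(1+o(1))\sigma\sqrt{2/N_1}$. So \eqref{eq:dr} yields
\[
r(\mu_j,\hat\mu_1)\geq\sqrt{d_j}-(1+o(1))\,\omega_jN_1^{-1/2}\ .
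\]
Moreover $N_j/N_1\leq C/(d_jN_1)=o\big((d_jN_1)^{-1/2}\big)$. Together with \eqref{eq:N1}, these bounds give
\begin{equation}\label{eq:sharp}
d_jN_j\leq1+C\sqrt{\bar e_j}+(2+o(1))\,\omega_jd_j^{-1/2}R^{-1/3}\ .
\end{equation}
By \eqref{eq:lead} the same bound holds when $j$ is sampled as the leader, so it holds throughout the run. Summing, and using Cauchy--Schwarz and \eqref{eq:orders},
\[
\sum_{j\geq2}N_j\ \leq\ S+C\sqrt W+(2+o(1))R^{2/3}\ =\ S+(2+o(1))R^{2/3}\ .
\]

\medskip\noindent\textbf{Step 4: the best arm.} By Step 1, after initialization arm 1 is sampled only as the leader, hence only when $\tilde N_1<F_1$. If $N_1\geq R^{2/3}$ at such a time, the hypotheses of Step 2 hold by \eqref{eq:orders}. Then \eqref{eq:weights} and \eqref{eq:sharp} give $F_1^{3/2}\leq(1+o(1))R$. So $N_1\leq(1+o(1))R^{2/3}$ at the end of the run. Adding this to Step 3 completes the proof.
\end{proof}

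\section{Lower Bounds}\label{sec:lower}

We run the algorithm on data in which only the best arm has been altered. Let $\lambda_1$ be a continuous function from $[0,\infty)$ to a compact subset of $(\mu_2,1)$, and let $\lambda_j\equiv\mu_j$ for $j\geq2$. Under $\tilde\P$, rewards are independent and the $t$-th reward of arm $i$ is $\Ber(\lambda_i(t/L))$.

We compare $\tilde\P$ with Bernoulli instances $\nu$ such that, for each $i$, either $\nu_i\in(0,1)$ or $\nu_i\equiv\lambda_i$. For $y\in[0,\infty)^n$ write $|y|=\sum_iy_i$ and
\[
I(y,\nu)=\sum_i\int_0^{y_i}D(\lambda_i(s),\nu_i)\,ds\ .
\]
Fix $M$ and $\epsilon>0$. The log-likelihood ratio of $\tilde\P$ to $\P_\nu$ is a sum, over the arms, of partial sums of bounded independent variables. By Kolmogorov's maximal inequality, with $\tilde\P$-probability tending to one it is within $\epsilon L/2$ of $L\,I(T/L,\nu)$, simultaneously for all count vectors $T$ with $|T|\leq ML$. Let $E$ be an event determined at a stopping time that is at most $ML$, and suppose that on $E$ the counts at that time satisfy $I(T/L,\nu)\leq1-\epsilon$. Then
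\begin{equation}\label{eq:com}
\P_\nu(E)\geq\delta^{1-\epsilon/2}\big(\tilde\P(E)-\gamma_\delta\big),\qquad\text{where }\gamma_\delta\to0\text{ as }\delta\to0\ .
\end{equation}

\begin{lemma}\label{lem:limit}
Suppose that under $\tilde\P$, as $\delta\to0$, the ratio $\tau/L$ is bounded in probability and $A$ returns arm 1 with probability tending to one. Then there is $y\in[0,\infty)^n$ such that
\begin{itemize}
\item[(a)] $y_jD(\mu_j,x)\geq1-\int_0^{y_1}D(\lambda_1(s),x)\,ds$ for all $j\geq2$ and $x\in(\mu_2,1)$;
\item[(b)] $\cT_A(\nu)\geq|y|$ whenever $I(y,\nu)<1$;
\item[(c)] $|y|\leq\limsup_{\delta\to0}\tilde\E\tau/L$.
\end{itemize}
\end{lemma}

\begin{proof}
Along a subsequence $\delta\to0$, the final counts $T/L$ converge in distribution. Let $y$ minimize $|y|$ over the support of the limit. Then (c) is Fatou's lemma.

Let $E$ be the event that $A$ returns arm 1 with $T/L$ in a given small open ball around $y$. Along the subsequence, $\tilde\P(E)$ is eventually bounded away from zero. If $I(y,\nu)<1$ and the ball is small enough, \eqref{eq:com} gives $\P_\nu(E)>\delta$ for small $\delta$. Shrinking the ball proves (b).

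The same inequality would contradict $\delta$-correctness if the best arm of $\nu$ were not arm 1. So $I(y,\nu)\geq1$ for the instance with $\nu_1=x$, $\nu_j=x+\epsilon$ and all other means as in $\mu$. Letting $\epsilon\to0$ gives (a).
\end{proof}

When $\lambda_1\equiv\mu_1+h$ is constant, (a) with $x=\mu_1+h$ gives
\begin{equation}\label{eq:const}
|y|\geq y_1+S(\mu^h)\ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Assume $Q=Q_\delta(\mu)<\infty$. The event that arm 1 is returned by time $Q$ has probability at least $1-2\delta$ under $\mu$. It has probability at most $\delta$ if $\mu_j$ is raised to $\mu_1+\epsilon$. Apply the change-of-measure inequality of \cite{kcg} at the stopping time $\tau\wedge Q$ and let $\epsilon\to0$. This gives
\[
d_j\,\E\, T_j(\tau\wedge Q)\geq D(1-2\delta,\delta)\geq(1-2\delta)L-\log2\ .
\]
Divide by $d_j$ and sum over $j\geq2$.

(ii) We may assume $\cT_A(\mu)<\infty$. Then Lemma~\ref{lem:limit} applies with $\lambda_1\equiv\mu_1$. Write $y_1=vR^{2/3}$ and $h(s)=\sqrt2\,\sigma R^{-1/3}s$, so that $|h(s)|\leq2R^{-1/3}$ for $|s|\leq2$. For $s\in[0,2]$,
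\[
I\big(y,\mu^{h(s)}\big)=y_1D\big(\mu_1,\mu_1+h(s)\big)=(1+o(1))\,vs^2\ .
\]
Whenever this is less than one, (b), \eqref{eq:const} and \eqref{eq:shift} give
\begin{equation}\label{eq:tradeoff}
\cE_A\big(\mu^{h(s)}\big)\ \geq\ y_1+S-S\big(\mu^{h(s)}\big)\ =\ (v+2s+o(1))R^{2/3}\ .
\end{equation}
We may take $s=(1-o(1))\min\{2,v^{-1/2}\}$. Since $v+2\min\{2,v^{-1/2}\}\geq3$ for all $v\geq0$, the claim follows.

(iii) By (i) the excess is nonnegative, so we may assume that $\epsilon$ is small. Repeat the argument of (ii) from the base instance $\mu^{h(-s_0)}$, where $s_0=1-C_0\sqrt\epsilon\in(0,1)$. Inequality \eqref{eq:tradeoff} now bounds the excess at $\mu^{h(s-s_0)}$. The hypothesis thus gives
\[
v+2\min\{2,v^{-1/2}\}\leq3+\epsilon+o(1)\ .
\]
The left side has a unique, nondegenerate minimum at $v=1$. So $|v-1|\leq C_1\sqrt\epsilon$ for large $m$, with $C_1$ independent of $C_0$. Taking $C_0=C_1$ makes $(1+o(1))vs_0^2<1$. We may then use $s=s_0$, which gives $\cE_A(\mu)\geq(3-3C_1\sqrt\epsilon-o(1))R^{2/3}$.
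\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expect}]
Taking $x=\mu_1$ in the definition of $T^*$ gives $T^*\geq S$. For the upper bound, use \eqref{eq:tri} with $p=q=\mu_j$, then \eqref{eq:pinsker} and Cauchy--Schwarz. For some constant $C_2$ and all $x$,
\[
d_j\leq\Big(\frac1{y_j}+\frac{C_2}{y_1}\Big)\big(y_1D(\mu_1,x)+y_jD(\mu_j,x)\big)\ .
\]
Hence the choice $y_1=2C_2\sqrt W$ and $1/y_j=d_j-1/(2\sqrt W)$ is feasible. Since $d_j\sqrt W\geq1$, we have $y_j\leq d_j^{-1}+d_j^{-2}W^{-1/2}$. Summing gives $T^*\leq S+C\sqrt W$.

Now let $h=c_1W^{-1/4}\leq c_1\sqrt{d_2}$, with $c_1$ small enough that $h\leq(\mu_1-\mu_2)/2$. On the segment from $\mu^{-h}$ to $\mu$, the best mean stays in $J$ and every $d_j$ stays within constant factors of its value at $\mu$. So the bound just proved, applied with $a/2$ in place of $a$, and \eqref{eq:dr} give
\[
T^*(\mu^{-h})\leq S(\mu^{-h})+C\sqrt W,\qquad S(\mu^{-h})\geq S+cRh\ ,
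\]
with constants independent of $c_1$.

Apply Lemma~\ref{lem:limit} with $\lambda_1\equiv\mu_1-h$. By (c) and \eqref{eq:const}, $y_1\leq C\sqrt W$. Thus $I(y,\mu)\leq C\sqrt Wh^2=Cc_1^2<1$ for small $c_1$. Now (b) gives $\cT_A(\mu)\geq S(\mu^{-h})\geq S+cRW^{-1/4}$. The last inequality of the theorem follows from \eqref{eq:orders}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{akl} P.~M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{brake} K. Balagopalan, T.~N. Nguyen, Y. Zhao and K.-S. Jun. Fixing the loose brake: exponential-tailed stopping time in best arm identification. \emph{ICML}, 2025.
\bibitem{barrier} A. Barrier, A. Garivier and T. Koc\'ak. A non-asymptotic approach to best-arm identification for Gaussian bandits. \emph{AISTATS}, 2022.
\bibitem{cl} A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. \emph{COLT}, 2016.
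\bibitem{degenne} R. Degenne. On the existence of a complexity in fixed budget bandit identification. \emph{COLT}, 2023.
\bibitem{klucb} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.
\bibitem{gk} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{gj} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.
\bibitem{lilucb} K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem{ttucb} M. Jourdan and R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. \emph{NeurIPS}, 2023.
\bibitem{kcg} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
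\bibitem{kllucb} E. Kaufmann and S. Kalyanakrishnan. Information complexity in bandit subset selection. \emph{COLT}, 2013.
\bibitem{kth} J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{NeurIPS}, 2022.
\bibitem{source} B. Mankoff, R. Nowak and E. T\'anczos. A KL-LUCB bandit algorithm for large-scale crowdsourcing. arXiv:1709.03570, 2017.
\bibitem{simulator} M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.
\bibitem{yzz} J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:tuned}}

Throughout, $\mu$ is separated and $n$ is large. Put $\Gamma=2R/\sqrt S$, which is of order $\sqrt n$. We must show that the optimal excess is $(1+o(1))\frac\Gamma2\log n$. Measure a mean $x$ near $\mu_1$ by
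\[
g(x)=\frac{(\mu_1-x)\sqrt S}{\sqrt2\,\sigma}\ .
\]
For $x,x'=\mu_1+o(1)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
S\,D(x,x')=(1+o(1))\big(g(x)-g(x')\big)^2,\qquad \sum_{j\geq2}\frac1{D(\mu_j,x)}=S+\Gamma g(x)+O\big(g(x)^2\big)\ .
\end{equation}

Both bounds rest on one observation. If the rewards of arm 1 drift over time, they are unlikely under \emph{every} instance. Such a drift therefore counts as evidence against all wrong answers at once.

\subsection*{The lower bound}

Fix $\theta\in(0,1)$. Define $\lambda_1$ by
\[
g(\lambda_1(s))=\varphi(s):=\theta\Big(\log\frac{S}{2\max\{s,1\}}\Big)_+\ .
\]
Then $\lambda_1=\mu_1+o(1)$ uniformly, and $\int_0^\infty\varphi^2\leq\theta^2S$. By \eqref{eq:taylor}, for large $n$ we have $I(y,\mu)\leq\theta$ for all $y$.

Let $A$ satisfy $\cT_A(\mu)<M<\infty$. Under $\mu$, for small $\delta$, it fails to return arm 1 by time $ML$ with probability at most $2\delta$. By \eqref{eq:com}, the probability of this event under $\tilde\P$ tends to zero. So Lemma~\ref{lem:limit} applies, and it provides $y$ with $\cT_A(\mu)\geq|y|$.

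Let $x$ be the average of $\lambda_1$ over $[0,y_1]$, with $x=\lambda_1(0)$ if $y_1=0$, and let $V=\int_0^{y_1}D(\lambda_1(s),x)\,ds$. The average minimizes this integral over $x$, so $V\leq\theta$. The function $\varphi$ is $\theta$-Lipschitz in $\log s$, and $\log s$ has variance one when $s$ is uniform on $[0,y_1]$. Hence $SV\leq(1+o(1))\theta^2y_1\leq\theta y_1$. Also $g(x)\geq\varphi(y_1)$, since $\varphi$ is nonincreasing. By Lemma~\ref{lem:limit}(a) and \eqref{eq:taylor},
\[
|y|\ \geq\ y_1+(1-V)\sum_{j\geq2}\frac1{D(\mu_j,x)}\ \geq\ S+(1-\theta)y_1+(1-V)\,\Gamma\varphi(y_1)-O(\log^2n)\ .
\]
If $y_1\geq\sqrt n\log^2n$, the term $(1-\theta)y_1$ exceeds $\Gamma\log n$ for large $n$. Otherwise $V=o(1)$ and $\varphi(y_1)\geq(\theta/2-o(1))\log n$. In both cases $\cE_A(\mu)\geq(\theta-o(1))\frac\Gamma2\log n$. Now let $\theta\to1$.

\subsection*{The upper bound}

Fix $\epsilon>0$ and set
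\[
P=(1+\epsilon)\tfrac\Gamma2\log n,\qquad \eta=1/\log n,\qquad s_k=(1+\eta)^k\sqrt{n\log n}\quad(k\geq0),\qquad s_{-1}=0\ .
\]
Let $K$ be the first index with $s_K\geq n$, so that $K\eta=(\frac12+o(1))\log n$.

With $\beta'$ chosen below, split the rewards of arm 1 into blocks that end at the times $s_0\beta',\dots,s_K\beta'$. We ignore rounding, whose effect vanishes as $\delta\to0$. Let $p_k$ be the mean of block $k$, and let $\bar p_k$ be the mean of all rewards in blocks $0,\dots,k$. Put $g_k=g(\bar p_k)$ and $V_k=\sum_{l\leq k}(s_l-s_{l-1})D(p_l,\bar p_k)$. For every $x$,
\begin{equation}\label{eq:pool}
\sum_{l\leq k}(s_l-s_{l-1})D(p_l,x)=V_k+s_kD(\bar p_k,x)\ .
\end{equation}

Under an instance $\nu$, consider the $K+1$ variables $\beta'(s_l-s_{l-1})D(p_l,\nu_1)$ and the $n-1$ variables $\zeta_j=\max_{t\leq L^2}tD(\hat\mu_{j,t},\nu_j)$, $j\geq2$. They are independent, and each exceeds $z$ with probability at most $2L^2e^{-z}$, whatever the block lengths. So we can choose $\beta'$, independent of $\nu$ and with $\beta'/L\to1$ as $\delta\to0$, such that their sum is less than $\beta'$ with probability at least $1-\delta/2$. Call this event $\Omega'$. In this subsection $N_j$ denotes $T_j/\beta'$.

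\medskip\noindent\textbf{The algorithm.} Sample arm 1 block by block until the first $k\leq K$ with
\begin{equation}\label{eq:exit}
s_k+\Gamma(g_k)_+-SV_k\leq P\ .
\end{equation}
Then sample each $j\geq2$, at least once and at most $L^2$ times, until
\begin{equation}\label{eq:test}
V_k+\min_{x\leq x'}\big\{s_kD(\bar p_k,x)+N_jD(\hat\mu_j,x')\big\}\geq1\ .
\end{equation}
If all these steps succeed, return arm 1. Otherwise run bal-KLUCB on fresh samples at level $\delta/2$.

If $\nu_j>\nu_1$ for some $j$, then by \eqref{eq:pool} the test \eqref{eq:test} for that $j$ cannot succeed on $\Omega'$. So the algorithm is $\delta$-correct. From now on take $\nu=\mu$ and assume $\Omega'$. The block lengths $s_l-s_{l-1}$ tend to infinity with $n$, so all $p_l$ and $\bar p_k$ equal $\mu_1+o(1)$. Moreover, \eqref{eq:pool} gives $V_k<1$ and $g_k^2\leq Cn/s_k$.

\medskip\noindent\textbf{Condition \eqref{eq:exit} is met.} Suppose it fails for every $k\leq K$, and let $G=\max_k(g_k)_+$. Then $SV_k\leq s_k+\Gamma G$ for all $k$. Since $V_0=0$, summation by parts gives
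\[
\sum_{k=1}^K\frac{S(V_k-V_{k-1})}{s_k}\ \leq\ 1+K\eta+\frac{\Gamma G}{s_0}\ =\ 1+K\eta+o(G)\ .
\]
By \eqref{eq:pool},
\[
V_k-V_{k-1}=s_{k-1}D(\bar p_{k-1},\bar p_k)+\eta s_{k-1}D(p_k,\bar p_k)\ ,
\]
and $p_k-\bar p_k=(\bar p_k-\bar p_{k-1})/\eta$. So \eqref{eq:taylor} yields $S(V_k-V_{k-1})=(1+o(1))(g_k-g_{k-1})^2s_k/\eta$. By Cauchy--Schwarz and $|g_K|\leq C$,
\[
G\ \leq\ C+\sum_{k=1}^K|g_k-g_{k-1}|\ \leq\ C+(1+o(1))\sqrt{K\eta\,\big(1+K\eta+o(G)\big)}\ .
\]
Hence $G\leq(\frac12+o(1))\log n$. But then $s_0+\Gamma G\leq P$ for large $n$, so \eqref{eq:exit} holds at $k=0$. This is a contradiction.

\medskip\noindent\textbf{The number of samples.} While \eqref{eq:test} fails for arm $j$, apply \eqref{eq:tri} with $x_0=\bar p_k$, then \eqref{eq:pinsker} and Cauchy--Schwarz. This gives
\[
\sqrt{N_jD(\mu_j,\bar p_k)}\leq\sqrt{(1-V_k)(1+CN_j/s_k)}+C\sqrt{\zeta_j/\beta'}\ .
\]
Since $D(\mu_j,\bar p_k)\geq c$ and $s_k\geq\sqrt n$, it follows that $N_j\leq C$. So the limit of $L^2$ samples is not reached for small $\delta$. Squaring the display now gives
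\[
N_jD(\mu_j,\bar p_k)\leq1-V_k+C/s_k+C\sqrt{\zeta_j/\beta'}\ .
\]
Sum over $j$, using $\sum_j\zeta_j<\beta'$ and \eqref{eq:taylor}. The total number of samples, divided by $\beta'$, is at most
\[
s_k+(1-V_k)S+\Gamma(g_k)_++O(\sqrt n)\ \leq\ S+P+O(\sqrt n)\ ,
\]
by \eqref{eq:exit}. Since $\epsilon$ was arbitrary, this proves the upper bound.

\subsection*{No algorithm is optimal everywhere}

Take $\mu=(1/2,1/4,\dots,1/4)$ and $a=1/4$. For large $n$, all instances $\mu^h$ with $0\leq h\leq2R^{-1/3}$ are separated, so on each of them the optimal excess is $O(\sqrt n\log n)$. By Theorem~\ref{thm:lower}(ii), every algorithm has excess at least $cn^{2/3}$ on one of them. \qed

\end{document}
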